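# ON REGULARIZING MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS: $p-1$ FRITZ JOHN LIFTS SUFFICE UNDER GROWTH OF ORDER $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local solutions of mathematical programs with complementarity constraints (MPCCs) at which constraint qualifications and second-order sufficient conditions may fail and Lagrange multipliers need not exist. We assume only that the data are of class $C^p$ and that the solution satisfies a growth condition of order $p$. We prove that appending Fritz John equations $p-1$ times in succession gives an explicit system with a local Lipschitzian error bound at almost every lift of the solution. The number $p-1$ is independent of the dimension and cannot be lowered. If the $p$th derivatives are Hölder continuous with exponent $\alpha$, a randomized Levenberg–Marquardt method, started close enough to the solution with a small enough tolerance, almost surely converges with order $1+\alpha$. For $n$ variables and $m$ constraint functions, an iteration solves one linear system of size at most $3^{p-1}(n+2m+1)$. No deterministic method can guarantee a higher order per evaluation on this class. The error bound and the rate also hold, with $p=q+2$, at every local minimizer of every member of a generic smooth $q$-parameter family. For the optimization of mixed P variational inequalities with regular parameter constraints, we combine the method with the elastic mode and retain global convergence to C-stationary points.

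## 1. Introduction.

When an MPCC is written as a smooth nonlinear program, the Mangasarian–Fromovitz constraint qualification (MFCQ) fails at each feasible point. Anitescu [1] showed that a finite transformation can remove this defect. If a solution has a Lagrange multiplier and satisfies the quadratic growth condition, then the elastic mode with a finite penalty parameter gives a program that satisfies MFCQ and has that solution as an isolated stationary point. Both hypotheses hold for a generic instance (see also [19]). They can fail in structured problems and in parametric families, and [1] points out how little of algorithmic use is known when the multiplier set is empty.

Fast local convergence has been established under several sets of assumptions. Sequential quadratic programming (SQP) and related Newton methods for MPCCs converge quadratically under a second-order condition and an MPCC version of linear independence or a close variant [10, 12, 18]. Stabilized SQP and related methods need no constraint qualification [8, 9, 14, 15, 21], but they need a multiplier at which a second-order condition or an error bound holds. Under the hypotheses of [1], superlinear convergence can be obtained from quadratically constrained, possibly nonconvex, subproblems [2]. The $p$-factor methods [6] treat degenerate problems under a regularity condition on an operator built from higher derivatives.

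For singular systems of equations, the classical remedy is deflation: one appends differentiated equations until the solution becomes regular. Each round multiplies the size of the system, so the number of rounds is decisive. At an isolated complex zero, that number is less than the multiplicity [16] and at most the depth [7]. Both bounds grow with the dimension. For the equations $x_i^p=0$, $i=1,\dots,n$, the multiplicity is $p^n$ and the depth is $n(p-1)$. Neither bound applies to the minimizer of $\|x\|^4$ for $n\ge2$, because it is not isolated among the complex critical points. Nonisolated zeros of polynomial systems are covered by the termination theorem of [13]. These methods assume polynomial or analytic data and determine a numerical rank in every round.

In this work we show that a finite regularizing transformation exists whenever local optimality is determined by finitely many derivatives, and we find its exact worst-case length. The transformation appends the Fritz John equations of the current system, with the multipliers as new variables, and repeats. It is a form of deflation that uses left null vectors. Its equations depend only on the data and on the number of rounds. No rank, active set, or branch of the complementarity constraints has to be chosen. The main step is to prove that each round lowers the degeneracy by one order in all directions at once, for almost every choice of the multipliers. Growth of order $p$ therefore requires only $p-1$ rounds.

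For each fixed $p$, this gives a locally quadratically convergent method with polynomial cost per iteration, provided that the $p$th derivatives are Lipschitz continuous. To our knowledge, no published method has this property under a growth condition alone, even for $p=2$. Since there may be no complementarity pairs, the results apply to all nonlinear programs and systems of equations with the same smoothness and growth.

The rest of Section 1 introduces the growth condition and the lifted systems. Section 2 proves the error bound (Theorem 2.5) and treats generic families (Theorem 2.7). Section 3 gives the algorithm and its rate (Theorem 3.2), and shows that the number of rounds and the rate are sharp. Section 4 deals with global convergence.

### 1.1. Formulation and Growth Condition.

With the sign convention of [1], the problem is

$$
\text{(MPCC)}\qquad
\begin{array}{ll}
\min_{x\in\mathbb R^n} & f(x)\\
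\text{subject to} & g(x)\le 0,\quad h(x)=0,\\
& F_{k,1}(x)\le0,\quad F_{k,2}(x)\le 0,\quad F_{k,1}(x)F_{k,2}(x)\le0,\quad k=1,\dots,n_c .
\end{array}
$$

We collect the constraint functions, without the products, in $a=(g,h,F):\mathbb R^n\to\mathbb R^m$. The *data* are $f$ and $a$. Infeasibility is measured by

$$
P(x)=\max_{i,j,k}\big\{0,\ g_i(x),\ |h_j(x)|,\ |\max\{F_{k,1}(x),F_{k,2}(x)\}|\big\}.
$$

For a feasible point $x^*$, let $\mathcal A=\{i\mid a_i(x^*)=0\}$. By continuity,

$$
P(x)\le\|a_{\mathcal A}(x)\|\quad\text{for all } x \text{ near } x^*. \tag{1.1}
$$

Let $p\ge1$ be an integer. A feasible point $x^*$ satisfies the *growth condition of order $p$* if, for some $\sigma>0$,

$$
\max\{f(x)-f(x^*),\,P(x)\}\ge\sigma\|x-x^*\|^p\quad\text{for all } x\text{ near }x^*. \tag{1.2}
$$

Let $\tilde P(x)$ be the largest violation of the constraints of (MPCC) as written, products included. On bounded sets,

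$$
\tilde P\le C P,\qquad P\le\max\{\tilde P,\tilde P^{1/2}\}. \tag{1.3}
$$

The quadratic growth condition of [1] is (1.2) with $p=2$ and with $\tilde P$ in place of $P$. By (1.3), it implies (1.2). For real analytic data, every strict local minimizer satisfies (1.2) for some $p$, by the Łojasiewicz inequality [4, Theorem 6.4].

For $C^p$ data, (1.2) is the weakest sufficient condition for local optimality that involves only the derivatives of order at most $p$ at $x^*$. Indeed, (1.2) survives changes of the data of size $o(\|x-x^*\|^p)$. If it fails, its left side is $o(\|x_s-x^*\|^p)$ along some sequence $x_s\to x^*$. Along a subsequence, the balls of radius $\|x_s-x^*\|/2$ about $x_s$ are disjoint. Bumps of height $o(\|x_s-x^*\|^p)$ on these balls make every $x_s$ feasible and better than $x^*$. The modified data are $C^p$ and have the same derivatives at $x^*$.

### 1.2. Notation.

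The columns of $\nabla G$ are the gradients of the components of $G$. Norms are Euclidean unless marked. The class $C^{p,\alpha}$, $0<\alpha\le1$, consists of the functions whose $p$th derivatives are locally Hölder continuous with exponent $\alpha$. "Almost every" and "null" refer to Lebesgue measure on the linear space in question. In the space $\{0\}$, only the empty set is null.

We use three standard facts about semialgebraic sets [5].

- **(S1)** A set defined from polynomial inequalities by finitely many logical operations and real quantifiers is semialgebraic.
- **(S2)** A semialgebraic set is a finite union of smooth manifolds. Its boundary is null, so the set is null or has an interior point. Projections do not increase dimension. If a projection has an image of dimension at most $d_1$ and fibers of dimension at most $d_2$, then the set has dimension at most $d_1+d_2$.
- **(S3)** A semialgebraic set-valued map with nonempty values on a nonempty open set has a $C^1$ selection on some nonempty open subset.

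These facts are applied only to Taylor polynomials. The data themselves need not be semialgebraic.

### 1.3. The Lifted Systems.

Let $z_0=x$, and let $\Phi_0$ be the empty system. For $j\ge0$, introduce a new vector of variables $u_j$ and define

$$
z_{j+1}=(z_j,u_j),\qquad \Phi_{j+1}(z_{j+1})=\begin{pmatrix}\Phi_j(z_j)\\ B_j(z_j)\,u_j\end{pmatrix}, \tag{1.4}
$$

where

$$
B_0(x)=\operatorname{diag}(a(x)),\qquad
B_j(z_j)=\begin{bmatrix}\nabla\Phi_j&0&0\\0&\nabla f&\nabla\Phi_j\end{bmatrix}\quad(j\ge1). \tag{1.5}
$$

The gradients in $B_j$ are taken with respect to $z_j$.

The system $\Phi_1=0$ reads $a_i(x)u_{0,i}=0$. It imposes $a_i(x)=0$ wherever $u_{0,i}\ne0$. Each later step is a *Fritz John lift*. With $u_j=(\lambda,\mu_0,\mu)$, it appends the equations

$$
\nabla\Phi_j\,\lambda=0,\qquad \mu_0\nabla f+\nabla\Phi_j\,\mu=0 .
$$

These are the abnormal and the general Fritz John equations for minimizing $f$ subject to $\Phi_j=0$. Thus $\Phi_p$ results from $p-1$ Fritz John lifts.

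Two properties follow by induction.

- **(L1)** $\Phi_j$ is a polynomial in $u_0,\dots,u_{j-1}$. Its coefficients are linear combinations of derivatives of $a$ of orders $0$ to $j-1$ and of $f$ of orders $1$ to $j-1$, evaluated at $x$. For $C^p$ data and $1\le j\le p$, the map $\Phi_j$ is of class $C^{p+1-j}$.
- **(L2)** If $\Phi_j$ has $N_j$ variables and $M_j$ equations, then $N_j+M_j+1\le3^{j-1}(n+2m+1)$ for $j\ge1$. Indeed, a lift adds $2M_j+1$ variables and $2N_j$ equations.

Fix a feasible point $x^*$. The solutions that lie above it form the closed set

$$
Z_j=\{z_j\mid x=x^*,\ \Phi_j(z_j)=0\}.
$$

Let $b=(b_0,\dots,b_{p-1})$, where $b_j$ has the dimension of $u_j$. Let $\Pi_j(z_j)$ be the orthogonal projector onto $\ker B_j(z_j)$. The *lift of $x^*$ determined by $b$* is

$$
z_0^*=x^*,\qquad z_{j+1}^*(b)=\big(z_j^*(b),\ \Pi_j(z_j^*(b))\,b_j\big)\in Z_{j+1}. \tag{1.6}
$$

The point $z_j^*(b)$ depends only on $b_0,\dots,b_{j-1}$. By (L1) and (S1), this dependence is semialgebraic.

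We say that **$\Phi_p$ resolves $x^*$** if, for almost every $b$, there is $\kappa>0$ such that

$$
\|x-x^*\|\le\operatorname{dist}(z,Z_p)\le\kappa\,\|\Phi_p(z)\|\quad\text{for all }z\text{ near }z_p^*(b). \tag{1.7}
$$

Here $x$ denotes the first block of $z$, so the first inequality is automatic.

## 2. Regularity of the Lifted Systems.

In this section the data are of class $C^p$ and $x^*$ is feasible. We first show that the linearization of $\Phi_p$ determines $x$. We then show that the added variables create no new degeneracy.

### 2.1. Flat Arcs.

Let $G$ be a map of a variable $z$ whose first block is $x$. Suppose that $G(z^*)=0$ at a point $z^*$ with first block $x^*$. A *$k$-flat arc of $G$ at $z^*$* is a polynomial curve $z(t)$ with $z(0)=z^*$ such that, as $t\downarrow0$,

$$
x'(0)\ne0,\qquad G(z(t))=o(t^k),\qquad \big(f(x(t))-f(x^*)\big)^+=o(t^k). \tag{2.1}
$$

Curves with $x'(0)=0$ are not counted, even if the added variables move.

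LEMMA 2.1. *If $x^*$ satisfies the growth condition of order $p$, then, for almost every $b$, the map $\Phi_1$ has no $p$-flat arc at $z_1^*(b)$.*

**Proof.** The projector $\Pi_0(x^*)$ keeps the entries indexed by $\mathcal A$ and annihilates the others. For almost every $b_0$, the retained entries are all nonzero. Along a $p$-flat arc we would then have $a_{\mathcal A}(x(t))=o(t^p)$. By (1.1), the left side of (1.2) would be $o(t^p)$. This is impossible, since $x'(0)\ne0$. ⋄

The next lemma is the central step. The device of differentiating a family of arcs with respect to the multiplier comes from proofs of Bertini's theorem, in particular Teissier's idealistic version [20].

LEMMA 2.2. *Let $k\ge2$, and let $f$ and $G$ be of class $C^k$ near $z^*$. Assume that $G$ has no $k$-flat arc at $z^*$. Define $B$ as in (1.5), with $G$ in place of $\Phi_j$. Then, for almost every $u^*\in\ker B(z^*)$, the map $(z,u)\mapsto(G(z),B(z)u)$ has no $(k-1)$-flat arc at $(z^*,u^*)$.*

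**Proof.** Replace $f$ and $G$ by their Taylor polynomials of degree $k$ at $z^*$. Along a curve through $z^*$, this changes their values by $o(t^k)$ and their gradients by $o(t^{k-1})$. Neither the hypothesis nor the conclusion is affected. We may therefore assume that $f$ and $G$ are polynomials, and also that $f(x^*)=0$. Along polynomial curves, $o(t^{k-1})$ now means $O(t^k)$.

We distinguish two cases.

1. If $\nabla f(z^*)\in\operatorname{range}\nabla G(z^*)$, set $\Psi=(f,G)$.
2. Otherwise, set $\Psi=G$.

The space $\Lambda=\ker\nabla\Psi(z^*)$ is one of the two factors of $\ker B(z^*)$. In case 1, almost every $\lambda\in\Lambda$ has a nonzero component $\lambda_0$ corresponding to $f$.

Let $S$ be the set of $\lambda\in\Lambda$, with $\lambda_0\neq0$ in case 1, for which there are polynomial curves $z(t)$ and $\eta(t)$ satisfying

$$
\begin{gathered}
z(0)=z^*,\qquad \eta(0)=\lambda,\qquad x'(0)\ne0,\\
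G(z(t))=O(t^k),\qquad \nabla\Psi(z(t))\,\eta(t)=O(t^k),\qquad f(x(t))^+=O(t^k).
\end{gathered} \tag{2.2}
$$

It suffices to show that $S$ is null in $\Lambda$.

For curves satisfying (2.2), the chain rule gives

$$
\eta(t)^T\frac{d}{dt}\Psi(z(t))=z'(t)^T\,\nabla\Psi(z(t))\,\eta(t)=O(t^k). \tag{2.3}
$$

In case 1 we have $\eta_0(0)\ne0$ and $\frac d{dt}G(z(t))=O(t^{k-1})$, so (2.3) implies $f(x(t))=O(t^k)$. In both cases, therefore,

$$
\Psi(z(t))=\beta\, t^k+O(t^{k+1}) \tag{2.4}
$$

for some vector $\beta$. The coefficient of $t^{k-1}$ in (2.3) gives

$$
\lambda^T\beta=0. \tag{2.5}
$$

Since $k\ge2$, truncating the curves at degree $k-1$ preserves (2.2). Hence (2.2) is a semialgebraic condition on finitely many coefficients, and $S$ is semialgebraic.

Suppose that $S$ is not null. By (S2) and (S3), we can choose the curves so that their coefficients are $C^1$ functions of $\lambda$ on a nonempty open subset of $\Lambda$. Then $\beta=\beta(\lambda)$ is $C^1$ there. Let $\partial_e$ denote differentiation with respect to $\lambda$ in a direction $e\in\Lambda$. Differentiating the coefficients in (2.4), we obtain

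$$
\nabla\Psi(z(t))^T\,\partial_ez(t)=(\partial_e\beta)\,t^k+O(t^{k+1}).
$$

Multiply this identity by $\eta(t)^T$. All the curves $z(t)$ start at $z^*$, so $\partial_ez(t)=O(t)$. By (2.2), the left side becomes $O(t^{k+1})$. Therefore

$$
\lambda^T\partial_e\beta=0. \tag{2.6}
$$

Differentiating (2.5) and using (2.6), we find that $e^T\beta=0$ for every $e\in\Lambda$.

Fix one of these $\lambda$. Since $\beta\in\Lambda^\perp$, there is a vector $v$ with $\nabla\Psi(z^*)^Tv=-\beta$. The curve $\tilde z(t)=z(t)+t^kv$ satisfies $\Psi(\tilde z(t))=O(t^{k+1})$. It has the same $x'(0)$, because $k\ge2$.

In case 1, $\tilde z$ is a $k$-flat arc of $G$. In case 2, there is a vector $\bar v$ with $\nabla G(z^*)^T\bar v=0$ and $\nabla f(z^*)^T\bar v=-1$. For a large constant $s$, the curve $\tilde z(t)+st^k\bar v$ satisfies $G=O(t^{k+1})$, and it satisfies $f\le0$ for small $t>0$. So it is a $k$-flat arc of $G$. Either case contradicts the hypothesis. ⋄

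### 2.2. The Error Bound.

The next lemma concerns only points with $x=x^*$. It needs no growth condition.

LEMMA 2.3. *Let $0\le j\le p$. For almost every $b$, the following hold.*

1. *The image under $z_j^*(\cdot)$ of each neighborhood of $(b_0,\dots,b_{j-1})$ contains a neighborhood of $z_j^*(b)$ in $Z_j$.*
2. *There is $C$ such that $\operatorname{dist}(z,Z_j)\le C\|\Phi_j(z)\|$ for all $z$ near $z_j^*(b)$ with $x=x^*$.*

**Proof.** For $j=0$ both statements are trivial, since $Z_0=\{x^*\}$. Assume them for some $j<p$.

The level sets of $b\mapsto\operatorname{rank}B_j(z_j^*(b))$ are finitely many semialgebraic sets. By (S2), this rank is constant near almost every $b$. Fix such a $b$ for which statements 1 and 2 also hold. By statement 1, $B_j$ has constant rank on a neighborhood of $z_j^*(b)$ in $Z_j$. On a smaller neighborhood in $Z_j$, the projector $\Pi_j$ is therefore continuous, and the nonzero singular values of $B_j$ are bounded away from zero.

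Let $(z,u)\in Z_{j+1}$ be close to $z_{j+1}^*(b)$. By statement 1, $z=z_j^*(b')$ for some $(b_0',\dots,b_{j-1}')$ close to $(b_0,\dots,b_{j-1})$. The vector $b_j'=u+(I-\Pi_j(z))b_j$ is close to $b_j$ and satisfies $\Pi_j(z)b_j'=u$. This proves statement 1 for $j+1$.

Now let $(z,u)$ be any point close to $z_{j+1}^*(b)$ with $x=x^*$. Let $\bar z$ be a point of $Z_j$ nearest to $z$, so that $\|z-\bar z\|\le C\|\Phi_j(z)\|$. The bound on the singular values and the local Lipschitz continuity of $B_j$ give

$$
\|u-\Pi_j(\bar z)u\|\le C'\|B_j(\bar z)u\|\le C'\|B_j(z)u\|+C''\|z-\bar z\|.
$$

Since $(\bar z,\Pi_j(\bar z)u)\in Z_{j+1}$, statement 2 follows for $j+1$. ⋄

LEMMA 2.4. *Let $1\le j\le p$. Assume that, for almost every $b$, the map $\Phi_j$ has no $(p+1-j)$-flat arc at $z_j^*(b)$. Then $\Phi_p$ resolves $x^*$.*

**Proof.** Let $E_i$ be the set of $b$ for which $\Phi_i$ has a $(p+1-i)$-flat arc at $z_i^*(b)$. Such an arc may be truncated at degree $p+1-i$. Its existence depends only on the Taylor polynomials of that degree, whose coefficients are polynomials in $z_i^*(b)$ by (L1). Hence $E_i$ is semialgebraic, and in particular measurable.

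Suppose that $i<p$ and that $E_i$ is null. For almost every $(b_0,\dots,b_{i-1})$, Lemma 2.2 applies with $G=\Phi_i$ and $k=p+1-i$. The preimage of a null subset of a subspace under the orthogonal projection onto it is null. By Fubini's theorem, $E_{i+1}$ is null. By induction, $E_p$ is null.

Fix $b\notin E_p$ for which Lemma 2.3 holds, and write $z^*=z_p^*(b)$. We claim that

$$
\nabla\Phi_p(z^*)^Tv=0\quad\Longrightarrow\quad v_x=0, \tag{2.7}
$$

where $v_x$ is the first block of $v$. Otherwise, one of the curves $z^*\pm tv$ would be a $1$-flat arc.

Suppose that (1.7) fails. Then there are points $z^s\to z^*$ with $e_s=\operatorname{dist}(z^s,Z_p)>0$ and $\|\Phi_p(z^s)\|=o(e_s)$. Let $\bar z^s\in Z_p$ be nearest to $z^s$. After passing to a subsequence, $(z^s-\bar z^s)/e_s\to v$. Since $\Phi_p$ is $C^1$ and vanishes at $\bar z^s$, we have $\nabla\Phi_p(z^*)^Tv=0$. By (2.7), $\|x^s-x^*\|=o(e_s)$.

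Let $\hat z^s$ be $z^s$ with its first block replaced by $x^*$. Then $\|\hat z^s-z^s\|=o(e_s)$, and so $\|\Phi_p(\hat z^s)\|=o(e_s)$. Lemma 2.3 gives $\operatorname{dist}(\hat z^s,Z_p)=o(e_s)$. It follows that $e_s=o(e_s)$, a contradiction. ⋄

THEOREM 2.5. *Assume that the data of (MPCC) are of class $C^p$ and that $x^*$ satisfies the growth condition of order $p$. Then $\Phi_p$ resolves $x^*$.*

**Proof.** By Lemma 2.1, we may apply Lemma 2.4 with $j=1$. ⋄

The elastic mode can now be applied, with a finite penalty parameter, to the lifted program

$$
\min_z f(x)\quad\text{subject to}\quad\Phi_p(z)=0. \tag{2.8}
$$

Its $L_1$ version amounts to minimizing $\psi_c(z)=f(x)+c\|\Phi_p(z)\|_1$. A point is stationary for $\psi_c$ if no directional derivative there is negative.

COROLLARY 2.6. *Under the assumptions of Theorem 2.5, for almost every $b$ there are a number $\bar c$ and an open neighborhood $V$ of $z_p^*(b)$ such that, for all $c\ge\bar c$,*

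1. *$\psi_c(z)\ge f(x^*)+\operatorname{dist}(z,Z_p)$ for all $z\in V$, and*
2. *the stationary points of $\psi_c$ in $V$ are exactly the points of $Z_p\cap V$, all of which have $x=x^*$.*

**Proof.** Let $L$ bound $\|\nabla f\|$ near $x^*$, and set $\bar c=2\kappa(L+1)$. Part 1 follows from (1.7). It shows that the points of $Z_p\cap V$ are local minimizers of $\psi_c$.

For $z\in V\setminus Z_p$, let $d$ be the step from $z$ to a nearest point of $Z_p$. If $V$ is small, then $\|\Phi_p(z)+\nabla\Phi_p(z)^Td\|_1\le\|d\|/(2\kappa)$, whereas $\|\Phi_p(z)\|_1\ge\|d\|/\kappa$. By convexity of the norm, $\psi_c'(z;d)\le(L-c/(2\kappa))\|d\|<0$. ⋄

**Discussion**

- For $p=2$, one Fritz John lift suffices. Corollary 2.6 is then a counterpart of [1, Theorem 3.1] that needs no Lagrange multiplier.
- The program (2.8) represents (MPCC) only near the lifted point. Elsewhere it has meaningless feasible points, such as those with every $u_j=0$. Section 3 shows how to reach the correct neighborhood from an estimate of $x^*$ alone.
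- Complementarity enters only through (1.1). No enumeration of branches occurs, however many pairs are degenerate.

### 2.3. Generic Families.

The local results of [1] cover a generic instance, but not every member of a generic family. For example, consider minimizing $x$ subject to $x^2\le\theta$. This family, and every $C^2$-small perturbation of it, has a member with a local minimizer at which no Lagrange multiplier exists. We now show that, generically, the number of parameters bounds the number of lifts for all members at once.

THEOREM 2.7. *Let the data $D(x,\theta)=(f,a)(x,\theta)$ be of class $C^\infty$ on $\mathbb R^n\times\mathbb R^q$, and set $p=q+2$. Almost every polynomial map $\pi:\mathbb R^n\to\mathbb R^{1+m}$ of degree at most $p$ has the following property. For every $\theta\in\mathbb R^q$, every local minimizer of the MPCC with data $D(\cdot,\theta)+\pi$ is resolved by the corresponding system $\Phi_p$.*

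**Proof.** Set $\ell=q+1=p-1$. Let $x^*$ be a local minimizer that is not resolved, and write $f,a$ for the data of its problem. We show that the Taylor polynomial of $(f,a)$ of degree $p$ at $x^*$ lies in a fixed semialgebraic set of codimension at least $n+\ell$.

By (1.1), $x^*$ locally minimizes $f$ subject to $a_{\mathcal A}=0$. Hence $\nabla f(x^*)$ and the vectors $\nabla a_i(x^*)$, $i\in\mathcal A$, are linearly dependent. The system $\Phi_2=0$ contains the equations

$$
a_iu_{0,i}=0,\qquad a_i\mu_i=0\quad(1\le i\le m),\qquad \mu_0\nabla_x f+\sum_{i=1}^m\mu_iu_{0,i}\nabla_x a_i=0 .
$$

Put $\nu_0=\mu_0$ and $\nu_i=\mu_iu_{0,i}$ for $i\in\mathcal A$. For almost every $b$, at $z_2^*(b)$ we have $u_{0,i}\ne0$ for all $i\in\mathcal A$, and the linear dependence gives $\nu\ne0$. By Lemma 2.4 with $j=2$, the map $\Phi_2$ has an $\ell$-flat arc at one such point. Along this arc, $u_{0,i}(t)=O(t^{\ell+1})$ for $i\notin\mathcal A$. We thus obtain curves with $x'(0)\ne0$, $\nu(0)\ne0$, and

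$$
a_{\mathcal A}(x(t))=O(t^{\ell+1}),\qquad
\nu_0(t)\nabla f(x(t))+\sum_{i\in\mathcal A}\nu_i(t)\nabla a_i(x(t))=O(t^{\ell+1}). \tag{2.9}
$$

Let $J$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^{1+m}$ of degree at most $p$. Conditions (2.9) involve the data only through their Taylor polynomial in $x-x^*$, which is an element of $J$. Let $\Sigma\subset J$ be the set of elements for which (2.9) has such a solution for some index set $\mathcal A$. The curves may be truncated at degree $\ell$, so $\Sigma$ is semialgebraic.

To bound its dimension, place $x^*$ at the origin and normalize the curves. After a permutation of the coordinates and a reparameterization, $x(t)=(t,\chi(t))$. After division by a component that is nonzero at $t=0$, one component of $\nu(t)$ is identically $1$; we choose $\nu_0$ when possible. Truncate again at degree $\ell$. Let $r\in\{0,\dots,\ell+1\}$ be the order of vanishing of $\nu_0$, with $r=\ell+1$ if $\nu_0\equiv0$. For each of the finitely many discrete choices, the curves depend on

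$$
(n-1)\ell+|\mathcal A|(\ell+1)-r \tag{2.10}
$$

parameters.

For fixed curves, (2.9) is linear in the element of $J$. Introduce the coordinates $s=x_1$ and $y=(x_2,\dots,x_n)-\chi(x_1)$. This change acts linearly and invertibly on $J$, preserves the form of (2.9), and turns the curve into $(t,0)$. There are three groups of conditions.

1. The first part of (2.9) fixes the coefficients of $1,s,\dots,s^\ell$ in each $a_i$, $i\in\mathcal A$. This gives $|\mathcal A|(\ell+1)$ conditions.
2. The $y$ components of the second part can be solved for the coefficients of $s^ey_k$, $0\le e\le\ell$, in the function whose multiplier is $1$. This gives $(n-1)(\ell+1)$ conditions.
3. In the $s$ component, the coefficients of $t^r,\dots,t^\ell$ can be solved successively for the coefficients of $s,\dots,s^{\ell+1-r}$ in $f$. This gives $\ell+1-r$ conditions.

The three groups are solved, in this order, for disjoint sets of coefficients. They therefore form $(|\mathcal A|+n)(\ell+1)-r$ independent conditions. Subtracting (2.10) and using (S2), we find that $\Sigma$ has codimension at least $n+\ell$.

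Every exceptional $\pi$ has the form $Q(\cdot-x^*)-T_{x^*,\theta}$. Here $Q\in\Sigma$, and $T_{x^*,\theta}$ is the Taylor polynomial of degree $p$ of $D(\cdot,\theta)$ at $x^*$. This expression is smooth in $(x^*,\theta,Q)$. These triples range over finitely many manifolds of dimension at most

$$
n+q+\dim J-n-\ell=\dim J-1.
$$

Their image in $J$ is null. ⋄

## 3. A Newton-Type Method.

The method in Table 3.1 replaces the projections in (1.6) by regularized least-squares problems. It then applies the Levenberg–Marquardt iteration to $\Phi_p=0$.

> *Given* $p$, $\alpha\in(0,1]$, a tolerance $\delta>0$, a point $x^0$, and independent standard Gaussian vectors $b_0,\dots,b_{p-1}$.
>
> **Lift:** Set $\hat z_0=x^0$. For $j=0,\dots,p-1$, set
> $$\hat u_j=\arg\min_u\ \|B_j(\hat z_j)u\|^2+\delta^2\|u-b_j\|^2,\qquad \hat z_{j+1}=(\hat z_j,\hat u_j).$$
>
> **Iterate:** Set $z^0=\hat z_p$. For $l=0,1,\dots$, set $z^{l+1}=z^l+d^l$, where $d^l=0$ if $\Phi_p(z^l)=0$, and otherwise
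> $$d^l=\arg\min_d\ \|\Phi_p(z^l)+\nabla\Phi_p(z^l)^Td\|^2+\|\Phi_p(z^l)\|^{2\alpha}\|d\|^2 .$$

TABLE 3.1. *The lifted Levenberg–Marquardt method*

LEMMA 3.1. *Let the data be of class $C^p$, and fix $b$. There is $C$ such that $\|\hat z_p-z_p^*(b)\|\le C\delta^2$ whenever $\delta$ is sufficiently small and $\|x^0-x^*\|\le\delta^2$.*

**Proof.** Assume inductively that $\|\hat z_j-z_j^*\|=O(\delta^2)$ for some $j<p$. Write $B=B_j(\hat z_j)$, $B_*=B_j(z_j^*)$, and $\Delta=B-B_*$. Since $B_j$ is $C^1$, we have $\|\Delta\|=O(\delta^2)$.

Decompose $b_j=u^*+B_*^Ty$ with $u^*=\Pi_j(z_j^*)b_j$, and let $R=(\delta^2I+B^TB)^{-1}$. Then $\hat u_j=\delta^2Rb_j$ and $Bu^*=\Delta u^*$, so

$$
\hat u_j-u^*=RB^T(\delta^2y-\Delta u^*)-\delta^2R\,\Delta^Ty .
$$

We have $\|\delta^2R\|\le1$. The norm of $RB^T$ is the maximum of $s/(\delta^2+s^2)$ over the singular values $s$ of $B$. Each of these is either $O(\delta^2)$ or bounded away from zero, so $\|RB^T\|=O(1)$. Hence $\|\hat u_j-u^*\|=O(\delta^2)$. ⋄

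THEOREM 3.2. *Assume that the data are of class $C^{p,\alpha}$ and that $x^*$ satisfies the growth condition of order $p$, or more generally that $\Phi_p$ resolves $x^*$. For almost every $b$, there are $\delta_0>0$ and $C$ with the following property. If $0<\delta\le\delta_0$ and $\|x^0-x^*\|\le\delta^2$, then the iterates of Table 3.1 converge to a point $z^\infty$ whose first block is $x^*$, and*

$$
\|z^0-z^\infty\|\le C\delta^2,\qquad\|z^{l+1}-z^\infty\|\le C\|z^l-z^\infty\|^{1+\alpha}\quad(l\ge0). \tag{3.1}
$$

**Proof.** Given (1.7), we can follow the argument of Yamashita and Fukushima [22]. By (L1), $\Phi=\Phi_p$ is of class $C^{1,\alpha}$. Let $z\notin Z_p$ lie in a small ball about $z_p^*(b)$. Let $\bar z\in Z_p$ be nearest to $z$, and set $e=\|z-\bar z\|$. For a constant $L$,

$$
e/\kappa\le\|\Phi(z)\|\le Le,\qquad\|\Phi(z)+\nabla\Phi(z)^T(\bar z-z)\|\le Le^{1+\alpha}.
$$

Comparing the step $d$ with $\bar z-z$ in the subproblem gives

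$$
\|\Phi(z)+\nabla\Phi(z)^Td\|^2+\|\Phi(z)\|^{2\alpha}\|d\|^2\le(L^2+L^{2\alpha})\,e^{2+2\alpha}.
$$

Thus $\|d\|=O(e)$ and $\|\Phi(z+d)\|=O(e^{1+\alpha})$. By (1.7), on a smaller ball there is a constant $C_1$ such that

$$
\|d\|\le C_1e,\qquad\operatorname{dist}(z+d,Z_p)\le C_1e^{1+\alpha}. \tag{3.2}
$$

These bounds also hold for $z\in Z_p$, where $d=0$.

Let $e_l=\operatorname{dist}(z^l,Z_p)$. By Lemma 3.1, $e_0\le\|z^0-z_p^*(b)\|=O(\delta^2)$. For small $\delta$, induction with (3.2) shows that $e_{l+1}\le e_l/2$ and that the iterates stay in the ball, since their total displacement is at most $2C_1e_0$. They converge to some $z^\infty\in Z_p$, and

$$
e_l\le\|z^l-z^\infty\|\le2C_1e_l.
$$

Together with (3.2), this proves (3.1). ⋄

The elastic mode for the original problem can supply both $x^0$ and $\delta$, even when it is not exact for any finite penalty parameter.

COROLLARY 3.3. *Let the data be of class $C^{p,\alpha}$, and let (1.2) hold on a closed ball $V$ about $x^*$. Let $x_c\in V$ minimize $f+c\tilde P$ over $V$ to within $1/c$. For almost every $b$ and all sufficiently large $c$, the conclusion of Theorem 3.2 holds with $x^0=x_c$ and $\delta=c^{-1/(5p)}$.*

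**Proof.** We have $f(x_c)+c\tilde P(x_c)\le f(x^*)+1/c$. Hence $f(x_c)-f(x^*)\le1/c$ and $\tilde P(x_c)=O(1/c)$. By (1.2) and (1.3), $\|x_c-x^*\|=O(c^{-1/(2p)})=o(\delta^2)$. ⋄

### 3.1. Cost of an Iteration.

Suppose that the data are evaluated by a straight-line program of length $W$, built from arithmetic operations and standard smooth elementary functions. The reverse mode of automatic differentiation turns a program for a scalar function into a program for its gradient that is longer by at most a constant factor [11]. A Fritz John lift appends the gradients of just two scalar functions, $\lambda^T\Phi_j$ and $\mu_0f+\mu^T\Phi_j$. Hence $\Phi_p$ can be evaluated in $2^{O(p)}(W+n+m)$ operations.

By (L2), forming the Jacobian and solving the linear system take

$$
2^{O(p)}\big((n+m)W+(n+m)^3\big)
$$

operations. The same bound covers the lifting phase. No full tensor of higher derivatives is formed.

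### 3.2. Sharpness of the Number of Lifts and of the Rate.

For $p\ge2$, consider minimizing $x$ subject to $x^p=0$. The solution $x^*=0$ has growth of order $p$. For $1\le j\le p-1$, property (L1) gives $\Phi_j(x,u)=\Phi_j(0,u)+O(x^2)$. The error bound (1.7) for $\Phi_j$ therefore fails at every point of $Z_j$. Thus fewer than $p-1$ Fritz John lifts do not suffice.

Each iteration of Table 3.1 evaluates the data at a single point. We now show that its order is the best possible per evaluation, using a resisting oracle in the sense of [17]. By a *deterministic method* we mean any rule that selects $y_k\in\mathbb R$ from the germs of the data at $y_0,\dots,y_{k-1}$.

THEOREM 3.4. *Let $p\ge1$ and $0<\alpha\le1$. There is $\omega\in(0,1)$ with the following property. For every deterministic method and every $r\in(0,1]$, there are $h\in C^{p,\alpha}(\mathbb R)$ and $x^*\in[-r,r]$ with $h(x^*)=0$ and $|h(x)|\ge2^{-p}|x-x^*|^p$ such that, on the problem of minimizing $x$ subject to $h(x)=0$,*

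$$
|y_k-x^*|\ge(\omega r)^{(1+\alpha)^{k+1}}\quad\text{for all }k\ge0 .
$$

*The $C^{p,\alpha}$ norm of $h$ on $[-1,1]$ is bounded independently of the method and of $r$. With $C^{p-1,1}$ in place of $C^{p,\alpha}$, the same statement holds with the lower bound $\omega^{k+1}r$.*

**Proof.** We treat the last assertion as the case $\alpha=0$. Fix a $C^\infty$ function $\chi$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. Choose $0<\gamma\le\frac16$ with $\gamma\|\chi'\|_\infty\le\frac12$.

We construct intervals $I_k=[m_k-r_k,m_k+r_k]$ and functions $\varphi_k$ with $\varphi_k(x)=x-m_k$ on $I_k$. Start with $m_0=0$, $r_0=r$, and $\varphi_0(x)=x$. Given $y_k$, let $s_k=\gamma r_k^{1+\alpha}$. Choose $m_{k+1}=m_k\pm s_k$ so that $|y_k-m_{k+1}|\ge s_k$, and set

$$
r_{k+1}=s_k/2,\qquad\varphi_{k+1}(x)=\varphi_k(x)-(m_{k+1}-m_k)\,\chi\big((x-m_k)/r_k\big).
$$

Every point of $I_{k+1}$ is within $r_k/4$ of $m_k$, so $\varphi_{k+1}(x)=x-m_{k+1}$ on $I_{k+1}$. Answer the query with the germ of $\varphi_{k+1}^p$ at $y_k$. All later changes are supported in $I_{k+1}$, which does not contain $y_k$.

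Let $\varphi$ be the uniform limit of the $\varphi_k$, let $x^*=\lim m_k$, and set $h=\varphi^p$. All the answers are consistent with $h$. Moreover, $\varphi(x^*)=0$ and $|y_k-x^*|\ge r_{k+1}$. Solving the recursion $r_{k+1}=(\gamma/2)r_k^{1+\alpha}$ gives the stated lower bounds, with $\omega=(\gamma/2)^{1/\alpha}$ if $\alpha>0$ and $\omega=\gamma/2$ if $\alpha=0$.

It remains to check growth and smoothness. The derivative of the $k$th correction is supported where $r_k/2\le|x-m_k|\le r_k$. These sets are disjoint, and on the $k$th set we have $r_k/4\le|x-x^*|\le5r_k/4$. Hence $|\varphi'-1|\le\frac12$ away from $x^*$, which gives the growth bound. It also follows that the $i$th derivative of $\varphi(x)-(x-x^*)$ is $O(|x-x^*|^{1+\alpha-i})$, with uniform constants.

By the Leibniz rule, $R(x)=h(x)-(x-x^*)^p$ satisfies

$$
|R^{(i)}(x)|\le C|x-x^*|^{p+\alpha-i},\qquad 0\le i\le p+1,\quad 0<|x-x^*|\le2 .
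$$

For $\alpha=0$, this gives $R\in C^{p-1,1}$. For $\alpha>0$, the derivatives through order $p$ extend continuously by zero to $x^*$. To estimate $R^{(p)}(x)-R^{(p)}(y)$, use the bound for $i=p$ when $|x-y|\ge\frac12\max\{|x-x^*|,|y-x^*|\}$. Otherwise use the bound for $i=p+1$ and the mean value theorem. In both cases the difference is $O(|x-y|^\alpha)$. ⋄

Under growth of order $p$, therefore, superlinear convergence cannot be guaranteed for $C^{p-1,1}$ data, and $1+\alpha$ is the optimal order for $C^{p,\alpha}$ data.

## 4. Global Convergence for the Optimization of Mixed P Variational Inequalities.

Table 3.1 needs a good starting point and suitable values of $p$ and $\delta$. For the problem class of [1, Section 4], we now remove these requirements.

### 4.1. The Problem Class.

Write $x=(\xi,y,w,\zeta)$ with $y,w\in\mathbb R^{n_c}$, and consider

$$
\text{(MPEC)}\qquad\min_x f(x)\quad\text{subject to}\quad g(\xi)\le0,\ \ h(\xi)=0,\ \ E(x)=0,\ \ y,w\le0,\ \ y^Tw\le0 .
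$$

The map $E$ has $n_c+\dim\zeta$ components. This is an instance of (MPCC) with $a=(g,h,E,y,w)$. We make the following assumptions.

- **(A1)** For some $\bar p\in\{2,3,\dots,\infty\}$, the data are of class $C^{p,1}$ for every integer $p\le\bar p$.
- **(A2)** The constraints $g(\xi)\le0$, $h(\xi)=0$ satisfy MFCQ wherever they hold.
- **(A3)** The mixed P property holds at every $x$. That is, each nonzero solution of $\nabla_yE^Td_y+\nabla_wE^Td_w+\nabla_\zeta E^Td_\zeta=0$ has $d_{y,k}d_{w,k}>0$ for some $k$.

By [1, Lemmas 4.1 and 4.2], assumption (A3) implies

$$
\nabla_\zeta E\,v=0\ \text{ and }\ (\nabla_yE\,v)_k(\nabla_wE\,v)_k\ge0\ \text{ for all }k\quad\Longrightarrow\quad v=0. \tag{4.1}
$$

Call a multiplier $\nu=(\nu_g,\nu_h,\nu_E,\nu_y,\nu_w)$ *admissible* if $\nu_g\ge0$ and $\nu_{y,k}\nu_{w,k}\ge0$ for all $k$. A feasible point $x$ is *C-stationary* if $\nabla f(x)+\nabla a(x)\nu=0$ for an admissible $\nu$ that vanishes on the inactive constraints.

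The elastic mode minimizes $f+c\,y^Tw$ subject to all the constraints except $y^Tw\le0$. Let $c_s\to\infty$ and $\varepsilon_s\to0$, with $c_s>0$. As in [3], we allow inexact solutions. We assume that a nonlinear programming solver returns points $x_s$ and multipliers $\eta_s$ which, with the index $s$ omitted, satisfy

$$
\begin{gathered}
\|\nabla(f+c\,y^Tw)+\nabla a\,\eta\|\le\varepsilon,\qquad\|(g^+,h,E)\|\le\varepsilon,\qquad y,w\le0,\\
\eta_g,\eta_y,\eta_w\ge0,\qquad\eta_y^Ty=\eta_w^Tw=0,\qquad\eta_{g,i}=0\ \text{ if }g_i<-\varepsilon .
\end{gathered} \tag{4.2}
$$

Define $\nu_s$ from $\eta_s$ by $\nu_y=\eta_y+cw$ and $\nu_w=\eta_w+cy$, leaving the other blocks unchanged. Then $\|\nabla f(x_s)+\nabla a(x_s)\nu_s\|\le\varepsilon_s$. If $\nu_{y,k}>0$, then $\eta_{y,k}>0$, so $y_k=0$ and $\nu_{w,k}\ge0$. By symmetry, $\nu_s$ is admissible.

The following lemma adapts the proof of [1, Theorem 4.4].

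LEMMA 4.1. *Assume (A1)–(A3).*

1. *Let $x^l\to\bar x$, where $g(\bar\xi)\le0$ and $h(\bar\xi)=0$. Let $\nu^l$ be admissible, with $\nabla f(x^l)+\nabla a(x^l)\nu^l\to0$. Suppose that $\nu^l_{g,i}=0$ for large $l$ whenever $g_i(\bar\xi)<0$. Then $\nu^l$ is bounded.*
2. *Let $x_s\to\bar x$ along a subsequence. Then $\bar x$ is feasible, $\nu_s$ is bounded along that subsequence, and each of its limit points there is a C-stationarity multiplier for $\bar x$.*

**Proof.** If part 1 fails, normalizing an unbounded subsequence gives an admissible unit vector $\nu$ with $\nabla a(\bar x)\nu=0$. It vanishes on the inactive components of $g$. The $y$, $w$, and $\zeta$ rows, together with (4.1), give $\nu_E=0$, and hence $\nu_y=\nu_w=0$. The $\xi$ rows and (A2) then give $\nu_g=0$ and $\nu_h=0$, a contradiction.

In part 2, boundedness follows from part 1, and every constraint other than complementarity holds in the limit. Suppose that $\bar y_k<0$. If $w_{s,k}<0$ for infinitely many $s$ in the subsequence, then $\nu_{w,k}=c_sy_{s,k}$ is unbounded along them. Hence $w_{s,k}=0$ for large $s$, which gives $\bar w_k=0$ and $\nu_{y,k}=0$. The case $\bar w_k<0$ is symmetric. Passing to the limit proves the claim. ⋄

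### 4.2. An Accelerated Elastic Mode.

We run Table 3.1 as a trial from each elastic iterate and monitor it with a stationarity residual.

For each $s$, choose signs $\tau_k\in\{-1,1\}$ such that $\nu_s$ satisfies $\tau_k\nu_{y,k}\ge0$ and $\tau_k\nu_{w,k}\ge0$. Given $\delta$, let $\mathcal B=\{i\mid|a_i(x_s)|\le\delta\}$. Let $\mathcal K$ be the polyhedral cone of multipliers that vanish outside $\mathcal B$, have $\nu_g\ge0$, and obey the signs $\tau_k$. Every element of $\mathcal K$ is admissible. Define

$$
\rho_{s,\delta}(x)=P(x)+\|a_{\mathcal B}(x)\|+\min_{\nu\in\mathcal K}\|\nabla f(x)+\nabla a(x)\nu\| .
$$

Evaluating $\rho_{s,\delta}$ requires one convex least-squares problem.

> *Choose* any $\bar\delta>0$, and draw $b_0,b_1,\dots$ once, independently of the elastic iterates.
>
> For $s=1,2,\dots$:
>
> **Elastic step:** Compute $x_s$ satisfying (4.2), without using the results of any trial.
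>
> **Trials:** For each $p\le\min\{\bar p,\,1+\ln s\}$ and each $\delta\in\{\bar\delta/2,\dots,\bar\delta/2^s\}$, run Table 3.1 with $\alpha=1$ and $x^0=x_s$. Abandon the trial at the first $l$ for which
> $$\|d^l\|>\delta\,2^{-2^l}\qquad\text{or}\qquad\rho_{s,\delta}(x^l)>2^{-l}.$$

TABLE 4.1. *An accelerated elastic mode*

In the next theorem, $\{x_s\}$ denotes the infinite sequence that the elastic steps produce when the trials are omitted.

THEOREM 4.2. *Assume (A1)–(A3) and (4.2). Then one of the following occurs.*

1. *Some trial is never abandoned. Its iterates converge to a C-stationary point $\bar x$, with $\|x^l-\bar x\|\le\bar\delta\,2^{-2^l}$ for all $l\ge0$.*
2. *Every trial is abandoned, and every accumulation point of $\{x_s\}$ is C-stationary.*

*If $\{x_s\}$ has an accumulation point that satisfies the growth condition of some finite order $p\le\bar p$, then alternative 1 occurs with probability one. For real analytic data, it suffices that some accumulation point be a strict local minimizer.*

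**Proof.** Suppose that a trial is never abandoned. Summing the bounds on its steps gives $x^l\to\bar x$, with

$$
\|x^l-\bar x\|\le2\delta\,2^{-2^l}\le\bar\delta\,2^{-2^l}.
$$

Since $\rho_{s,\delta}(x^l)\to0$, the point $\bar x$ is feasible and $a_{\mathcal B}(\bar x)=0$. By part 1 of Lemma 4.1, the multipliers that attain the minimum in $\rho_{s,\delta}(x^l)$ are bounded. Any of their limit points shows that $\bar x$ is C-stationary. If every trial is abandoned, part 2 of Lemma 4.1 gives alternative 2.

Now let $x^*$ be an accumulation point with growth of order $p\le\bar p$. Choose a subsequence along which $x_s\to x^*$, $\nu_s\to\nu^*$, and the signs $\tau_k$ are constant. These choices do not depend on $b$, so Theorem 3.2 applies at $x^*$ with probability one.

Let $\delta$ be small, and let $s$ belong to the subsequence, with $\|x_s-x^*\|\le\delta^2$. If $C^2\delta^2\le\frac12$, then (3.1) gives

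$$
\|z^l-z^\infty\|\le C\delta^2(C^2\delta^2)^{2^l-1}\le2C\delta^2\,2^{-2^l}.
$$

For small $\delta$ we also have $\mathcal B=\mathcal A$, and then $\nu^*\in\mathcal K$ by Lemma 4.1. Hence $\rho_{s,\delta}(x)\le C'\|x-x^*\|$ near $x^*$, with $C'$ independent of such $s$ and $\delta$. It follows that neither test in Table 4.1 is ever triggered when $\delta$ is small enough.

Fix such a $\delta$ of the form $\bar\delta/2^i$. For all large $s$ in the subsequence, the trial with parameters $(p,\delta)$ is scheduled and starts within $\delta^2$ of $x^*$. That trial is never abandoned, and it is reached unless an earlier trial already runs forever. The assertion for analytic data follows from the Łojasiewicz inequality, as in Subsection 1.1. ⋄

The limit in alternative 1 lies within $\bar\delta/2$ of an elastic iterate. We do not claim that it equals $x^*$, since an earlier trial may converge to another C-stationary point.

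## 5. Conclusions.

We have shown that an MPCC with $C^p$ data can be regularized by a finite, explicit transformation near any solution with growth of order $p$. No constraint qualification, Lagrange multiplier, or second-order condition is needed. The transformation consists of $p-1$ Fritz John lifts, whatever the dimension, and fewer lifts do not suffice in general. For $C^{p,\alpha}$ data, it leads to a randomized local method of the optimal order $1+\alpha$, whose cost per iteration is polynomial for fixed $p$. In a generic smooth family with $q$ parameters, $q+1$ lifts suffice at every local minimizer of every member.

The results concern exact data and exact arithmetic, and we report no numerical experiments. The radius of convergence depends on the problem and on $b$, and it can be small when the problem is close to a more degenerate one. The size of the lifted system is exponential in $p$. We do not know whether a system of size polynomial in $n$, $m$, and $p$ can have the same regularity.

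## REFERENCES

[1] M. Anitescu, *On solving mathematical programs with complementarity constraints as nonlinear programs*, Preprint ANL/MCS-P864-1200, Argonne National Laboratory.

[2] M. Anitescu, *A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming*, SIAM J. Optim., 12 (2002), pp. 949–978.

[3] M. Anitescu, P. Tseng and S. J. Wright, *Elastic-mode algorithms for mathematical programs with equilibrium constraints: global convergence and stationarity properties*, Math. Program., 110 (2007), pp. 337–371.

[4] E. Bierstone and P. D. Milman, *Semianalytic and subanalytic sets*, Publ. Math. IHÉS, 67 (1988), pp. 5–42.

[5] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[6] O. A. Brezhneva and A. A. Tret'yakov, *The p-factor-Lagrange methods for degenerate nonlinear programming*, Numer. Funct. Anal. Optim., 28 (2007), pp. 1051–1086.

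[7] B. H. Dayton, T.-Y. Li and Z. Zeng, *Multiple zeros of nonlinear systems*, Math. Comp., 80 (2011), pp. 2143–2168.

[8] F. Facchinei, A. Fischer and M. Herrich, *An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions*, Math. Program., 146 (2014), pp. 1–36.

[9] D. Fernández and M. Solodov, *Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems*, Math. Program., 125 (2010), pp. 47–73.

[10] R. Fletcher, S. Leyffer, D. Ralph and S. Scholtes, *Local convergence of SQP methods for mathematical programs with equilibrium constraints*, SIAM J. Optim., 17 (2006), pp. 259–286.

[11] A. Griewank and A. Walther, *Evaluating Derivatives*, 2nd ed., SIAM, Philadelphia, 2008.

[12] F. Harder, P. Mehlitz and G. Wachsmuth, *Reformulation of the M-stationarity conditions as a system of discontinuous equations and its solution by a semismooth Newton method*, arXiv:2002.10124, 2020.

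[13] J. D. Hauenstein and C. W. Wampler, *Isosingular sets and deflation*, Found. Comput. Math., 13 (2013), pp. 371–403.

[14] A. F. Izmailov and M. V. Solodov, *Newton-type methods for optimization problems without constraint qualifications*, SIAM J. Optim., 15 (2004), pp. 210–228.

[15] A. F. Izmailov and M. V. Solodov, *Stabilized SQP revisited*, Math. Program., 133 (2012), pp. 93–120.

[16] A. Leykin, J. Verschelde and A. Zhao, *Newton's method with deflation for isolated singularities of polynomial systems*, Theoret. Comput. Sci., 359 (2006), pp. 111–122.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[18] A. Nurkanović, *Local convergence results for sequential quadratic programming with complementarity constraints*, arXiv:2604.18192, 2026.

[19] S. Scholtes and M. Stöhr, *How stringent is the linear independence assumption for mathematical programs with complementarity constraints?*, Math. Oper. Res., 26 (2001), pp. 851–863.

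[20] B. Teissier, *The hunting of invariants in the geometry of discriminants*, in Real and Complex Singularities (Oslo, 1976), Sijthoff and Noordhoff, 1977, pp. 565–678.

[21] S. J. Wright, *Superlinear convergence of a stabilized SQP method to a degenerate solution*, Comput. Optim. Appl., 11 (1998), pp. 253–275.

[22] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg–Marquardt method*, Computing Suppl., 15 (2001), pp. 239–249.
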